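# Representation identification in supervised learning at the information dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How many supervised tasks are needed to disentangle $d$ independent factors of variation? When the mixing function is unrestricted, existing guarantees for linear tasks use at least $d$ of them, although experiments suggest that fewer can suffice. We answer the question for random linear tasks. The critical number of tasks per latent is the Rényi information dimension of the latent distribution. Above this threshold, every representation that is nearly independent and nearly optimal for prediction is close to the true latents up to permutation and sign. The tolerance does not shrink with $d$, and the learner needs no knowledge of the mixing function, the tasks or the latent distribution. Below the threshold the guarantee fails, and for discrete-continuous latents no method can succeed. Thus continuous latents need about $d$ tasks, and latents that are active with probability $\rho$ need about $\rho d$. For binary latents, two tasks identify exact solutions, and $\Theta(d/\log d)$ tasks are necessary and sufficient at inverse polynomial accuracy.

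## 1 Introduction

A central goal of representation learning is to recover the factors that generated the data. Observations alone do not determine these factors (Hyvärinen and Pajunen, 1999), so identification results rely on auxiliary information such as labels. Labels are expensive, and it matters how many are needed.

Ahuja, Mahajan, Syrgkanis and Mitliagkas (2022) raised this question for a model in which $d$ independent latents cause both the observation and the labels of $k$ tasks. They proposed independence constrained empirical risk minimization (IC-ERM) and proved that it identifies the latents when $k=d$. Their experiments show substantial recovery with $k=d/2$. Their statement for fewer tasks, however, requires polynomial log-densities and analytic maps with polynomial log-Jacobians. Two questions remain.

- **Number of tasks.** If the mixing function is arbitrary, when do fewer than $d$ tasks suffice, and how few?
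- **Approximate solutions.** A trained representation is never exactly optimal or exactly independent. Does identification with few tasks survive errors of fixed relative size when $d$ is large?

**Contributions.** We answer both questions for Gaussian task weights. Let $\delta\in[0,1]$ be the information dimension of the latents, and let $k/d\to\alpha$.

- If $\alpha>\delta$, every sufficiently accurate solution of IC-ERM has mean correlation coefficient close to one. The required accuracy does not depend on $d$ or on the mixing function. The latent laws need only be non-Gaussian with finite variance (Theorem 1).
- If $\alpha<\delta$, no fixed accuracy suffices. For discrete-continuous latents there are two models with the same data distribution and substantially different latents, whatever the tasks are (Theorem 2).
- For finitely supported latents, any $k\ge2$ suffices at accuracy $d^{-6}e^{-O(d/k)}$. For binary latents the exponential factor is necessary (Theorem 3).

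## 2 Related work

**Identification from multiple tasks.** The guarantees of Lachapelle et al. (2023) and Chen et al. (2023) start from task weights that span $\mathbb R^d$, as does the general theorem of Ahuja et al. (2022). Park et al. (2026) treat binary latents and a sufficiently rich family of sparse nonlinear tasks. Other work restricts the mixing function, for example to be analytic (Manring and Huang, 2026). Our tasks are dense and may span a small subspace, and our mixing function is arbitrary.

**Compressed sensing.** Wu and Verdú (2010, 2012) showed that information dimension is the optimal measurement rate for discrete-continuous sources. Jalali and Poor (2017) attained the upper information dimension without knowing the source law. These works are the closest to ours and supply the candidate threshold. Their decoders know the measurement matrix. In our problem the learner chooses its own matrix and its own source law, both of which may depend on the true tasks.

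**Overcomplete ICA and dictionary learning.** The exact law of a mixture of independent non-Gaussian sources determines a mixing matrix with non-parallel columns, up to permutation and scaling (Kagan et al., 1973; Eriksson and Koivunen, 2004). Under further conditions that determine the source laws, this can be combined with compressed sensing to treat exact solutions. That route gives no tolerance uniform in $d$, and overcomplete ICA can be very unstable (Anderson et al., 2014).

Behr and Munk (2017) study sources with a known finite alphabet. Garfinkle and Hillar (2019) prove stability when the learned codes are also sparse. Their generic guarantee uses twice as many measurements as the sparsity, and its constants depend on the instance. For a known sparse prior, replica calculations predict that dictionary learning is possible once the measurement rate exceeds the sparsity (Kabashima et al., 2016). To our knowledge, a sharp threshold for stable blind recovery with general source laws has not been proved before.

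**Other works.** Our proofs adapt four known devices: the codebook union bound (Jalali and Maleki, 2016), monotone scores in regression with small leverages (Huber, 1973), offset Rademacher averages (Liang et al., 2015), and the energy method for projections (Kaufman, 1968). Building spurious solutions from measure-preserving maps goes back to Hyvärinen and Pajunen (1999). The rate $d/\log d$ is familiar from coin weighing with a known design (Erdős and Rényi, 1963).

## 3 Problem Setup

### 3.1 Data generation process

**Assumption 1.** Fix non-Gaussian laws $\mu_1,\dots,\mu_q$ on $\mathbb R$ with mean zero and variance one. The latent $Z\in\mathbb R^d$ has independent components, each following one of these laws. As $d\to\infty$, the fraction following $\mu_\ell$ tends to $p_\ell>0$. The data are
$$X\leftarrow g(Z),\qquad Y\leftarrow\Gamma Z+N_Y .$$
Here $g$ is any Borel injection into a Euclidean space. The noise $N_Y$ is centered, square integrable and independent of $Z$. The matrix $\Gamma\in\mathbb R^{k\times d}$ is drawn once, with independent $\mathcal N(0,1/k)$ entries, and is then held fixed.

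This is the regression model of Ahuja et al. (2022), with the task distribution of their experiments. The scaling makes the total signal variance about $d$. We write *whp* for "with probability tending to one over $\Gamma$ as $d\to\infty$".

**Definition 1. Information dimension.** Let $H_\ell(r)$ be the Shannon entropy of $\lfloor z/r\rfloor$ for $z\sim\mu_\ell$, and let $H(r)=\sum_\ell p_\ell H_\ell(r)$. Define
$$\delta=\liminf_{r\downarrow0}\frac{H(r)}{\log(1/r)}.$$

Finite variance makes $H(r)$ finite and $\delta\le1$. A law is *discrete-continuous* if it has no singular continuous part. For such a law, $H_\ell(r)/\log(1/r)$ converges to the mass of its absolutely continuous part (Rényi, 1959).

| Latent distribution | $\delta$ |
|---|---|
| Discrete | $0$ |
| Drawn from a density with probability $\rho$, otherwise zero | $\rho$ |
| A fraction $\rho$ of the latents have densities, the rest are discrete | $\rho$ |
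| Cantor distribution | $\log2/\log3$ |
| All latents have densities | $1$ |

### 3.2 Identifiability

The learner outputs a representation $V=\Phi(X)\in\mathbb R^d$ and a linear head $\Theta\in\mathbb R^{k\times d}$. To remove the scale ambiguity, we take $V$ to be *standardized*: each component has mean zero and variance one.

**Definition 2. Mean correlation coefficient.**
$$\mathrm{MCC}(Z,V)=\max_{\pi}\frac1d\sum_{i=1}^d\big|\mathbb E[Z_iV_{\pi(i)}]\big|,$$
where $\pi$ ranges over permutations.

Equivalently, $2(1-\mathrm{MCC})$ is the minimum of $\mathbb E\|Z-\Pi V\|^2/d$ over signed permutation matrices $\Pi$. In particular, $\mathrm{MCC}=1$ means identification up to permutation and sign.

## 4 Identification via independence constrained ERM

IC-ERM minimizes $\mathbb E\|Y-\Theta\Phi(X)\|^2$ subject to independence of the components of $\Phi(X)$. The excess risk over the Bayes predictor is $\mathbb E\|\Theta V-\Gamma Z\|^2$. We allow errors in both the objective and the constraint.

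**Definition 3. $\epsilon$-solution.** The pair $(\Theta,\Phi)$ is an $\epsilon$-solution if

1. its excess risk is at most $\epsilon d$, and
2. $V$ can be coupled with a vector $\tilde V$ having independent components so that $\mathbb E\|V-\tilde V\|^2+\mathbb E\|\Theta(V-\tilde V)\|^2\le\epsilon d$.

An exactly independent representation satisfies the second condition automatically. We impose no smoothness or invertibility on $\Phi$, no bound on $\Theta$, and no sparsity or discreteness on $V$.

### 4.1 Identification when the task ratio exceeds the information dimension

**Theorem 1.** *Let Assumption 1 hold and let $k/d\to\alpha\in(\delta,\infty)$. For every $\zeta>0$ there is $\epsilon>0$, depending only on $\zeta$, $\alpha$ and $(\mu_\ell,p_\ell)_\ell$, such that the following holds whp. For every $g$, every $\epsilon$-solution satisfies*
$$\mathrm{MCC}(Z,\Phi(X))\ge1-\zeta .$$

**Proof sketch.** The full proof is in Appendices A–C. Resample a small block of the learned components, and let $D$ be the resulting change in the true latents. The change $\Gamma D$ in the predictions lies near the span of a few columns of $\Theta$.

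A counting argument shows that $D$ itself then lies near a small subspace, although $\Gamma$ may have a large kernel. This step uses $\alpha>\delta$. Next, a latent whose law has a singular part can hardly move within a subspace that is nearly orthogonal to its coordinate axis. Hence $D$ is concentrated on a fixed set of fewer than $k$ coordinates, on which $\Gamma$ can be inverted.

So $D$ is nearly linear in the change of $V$. The Efron–Stein inequality combines the blocks and gives $Z\approx BV$ for a square matrix $B$. A stable form of the Darmois–Skitovich theorem turns $B$ into a signed permutation.

**Significance and remarks on Theorem 1.** When $\alpha<1$, no linear function of the predictions recovers the latents. The theorem says that the independence constraint forces the representation to perform the nonlinear decoding. It does so at the rate Wu and Verdú obtained for a decoder that knows both $\Gamma$ and the latent law.

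The proof allows any coupling of $V$ with $Z$, so it also applies to overcomplete ICA. Suppose $V$ has $d$ independent standardized components, and the law of $\Theta V$ is within Wasserstein-2 distance $\sqrt{\epsilon d}$ of the law of $\Gamma Z$. Then some signed permutation $\Pi$ satisfies
$$\|\Theta-\Gamma\Pi\|_F\le\big(\sqrt\epsilon+\|\Gamma\|\sqrt{2\zeta}\big)\sqrt d .$$

### 4.2 Non-identification when the task ratio is below the information dimension

If a bijection $h$ preserves the law of $Z$, then $\Phi=h\circ g^{-1}$ has exactly independent components.

**Theorem 2.** *Let Assumption 1 hold and let $k/d\to\alpha\in(0,\delta)$. There is $\zeta>0$ with the following properties.*

*(a) For every $\epsilon>0$, whp there is a Borel bijection $h$ preserving the law of $Z$ such that $(\Gamma,h\circ g^{-1})$ is an $\epsilon$-solution and $\mathrm{MCC}(Z,h(Z))\le1-\zeta$.*

*(b) Suppose the $\mu_\ell$ are discrete-continuous. Then for all large $d$ and every matrix $\Gamma$, there is such an $h$ with $\Gamma h(Z)=\Gamma Z$ almost surely.*

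The proof is in Appendix D. In case (b), the model with latents $h(Z)$ and mixing function $g\circ h^{-1}$ produces the same $(X,Y)$ as the original model. By the triangle inequality, no representation has MCC above $1-\zeta/4$ in both models. The threshold therefore binds every method, including one that is given $\Gamma$, the latent law and unlimited data.

### 4.3 Identification when the number of tasks is sublinear

The latents in the experiments of Ahuja et al. (2022) are binary, so $\delta=0$ and any positive task ratio suffices. For such latents we can let $k/d\to0$.

**Theorem 3.** *Let Assumption 1 hold with finitely supported $\mu_\ell$, and let $2\le k\le d$.*

*(a) For almost every $\Gamma$, every $0$-solution equals $Z$ up to permutation and sign.*

*(b) There are constants $C$ and $\epsilon_0(\zeta)>0$, independent of $d$ and $k$, such that with probability at least $1-3\cdot2^{-d}$, every $\epsilon$-solution with $\epsilon\le\epsilon_0(\zeta)\,d^{-6}e^{-Cd/k}$ has MCC at least $1-\zeta$.*

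*(c) If $Z$ is uniform on $\{-1,1\}^d$, $\|\Gamma\|_F^2\le2d$ and $0<\epsilon\le1$, then some $\epsilon$-solution with exactly independent components has*
$$\mathrm{MCC}\le\frac kd\log\frac{103}\epsilon+d\,2^{(1-d)/2}.$$

The proof is in Appendix E. By (b), $d/\log d$ tasks suffice at inverse polynomial accuracy. By (c), with $o(d/\log d)$ tasks an inverse polynomially accurate solution can have vanishing MCC.

**Note on the case $k=1$.** Part (a) fails for a single task. Let $Z_i\propto A_i+2A_i'$, where the $A_i,A_i'$ are independent signs. The variables $\Gamma_{1i}A_i+2\Gamma_{1,i+1}A'_{i+1}$, with cyclic indices, are independent functions of $Z$. Their sum is proportional to $\Gamma Z$.

## 5 Independence constrained ERM with finitely many labels

Because the tolerance in Theorem 1 is free of $d$, a standard risk bound yields identification.

**Corollary 1.** *Take $\epsilon$ and $\Gamma$ as in Theorem 1. Let $\mathcal H$ be a finite class of standardized pairs satisfying condition 2 of Definition 3, with square losses at most $Ld$. Suppose some member has excess risk at most $\epsilon d/2$. Given $n\ge8L^2\epsilon^{-2}\log(2|\mathcal H|/p)$ labeled examples, the empirical risk minimizer over $\mathcal H$ has MCC at least $1-\zeta$ with probability at least $1-p$.*

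*Proof.* By Hoeffding's inequality, with probability at least $1-p$ all empirical risks are within $\epsilon d/4$ of their means. The minimizer is then an $\epsilon$-solution. ∎

Condition 2 involves no labels, and the class need not contain $g^{-1}$.

**Remark on classification.** Suppose the labels are Bernoulli with logits $a=\Gamma Z$, and the learned logits are $\hat a=\Theta V$. Assume $\sum_t\mathbb E[a_t^4+\hat a_t^4]\le Ld$. The logistic loss is strongly convex on $[-R,R]$, so
$$\mathbb E\|a-\hat a\|^2\le C_R\cdot(\text{excess cross-entropy})+4Ld/R^2 .$$
Taking $R$ large extends Theorem 1 to such classifiers, with a tolerance that also depends on $L$.

## 6 Conclusion

For random linear tasks and arbitrary mixing, stable identification needs $\delta$ tasks per latent, and IC-ERM attains this rate. The saving over $d$ tasks comes from discreteness, sparsity or other singular structure in the latents, which the learner need not know about.

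The results are statistical. We give no efficient algorithm for finding an $\epsilon$-solution, and we do not bound the unlabeled data needed to check independence. The dependence of $\epsilon$ on $\zeta$ is not explicit. The boundary case $\alpha=\delta$ and dependent latents remain open.

# Appendix

## A Preliminaries

Write $[z]_r$ for $z$ rounded down to the grid $r\mathbb Z^d$. A *self-coupling* is a pair $(Z,Z')$ in which both vectors have the latent law. We always put $D=Z'-Z$. We use four standard facts.

**(F1)** A ball of radius $R$ in $\mathbb R^n$ has volume at most $(2\pi eR^2/n)^{n/2}$. Hence a Gaussian vector with covariance $vI$ and any mean lies in it with probability at most $(eR^2/(nv))^{n/2}$.

**(F2)** We have $\|Z\|^2/d\to1$ in $L^1$. Hence $\mathbb E[\|D\|^2 1_F]\le(4\Pr(F)+o(1))d$, uniformly over self-couplings and events $F$.

**(F3)** (Davidson and Szarek, 2001.) For a fixed set $T$ of at most $k$ columns, each of the events
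$$\|\Gamma\|>1+\sqrt{d/k}+x,\qquad \sigma_{\min}(\Gamma_T)<1-\sqrt{|T|/k}-x$$
has probability at most $e^{-kx^2/2}$. When $k/d\to\alpha$, whp $\|\Gamma\|\le\Lambda:=2+\alpha^{-1/2}$.

**(F4)** Replacing either argument of MCC by a standardized vector at $L^2$ distance $x\sqrt d$ changes MCC by at most $x$. Also, a positive semidefinite matrix $\Sigma$ satisfies
$$\sum_i|\Sigma_{i\pi(i)}|\le\sum_i\sqrt{\Sigma_{ii}\Sigma_{\pi(i)\pi(i)}}\le\operatorname{tr}\Sigma .$$

**Reduction to exact independence.** Call $(\Theta,V)$ an *$\epsilon$-fit* if $V$ has independent standardized components and $\mathbb E\|\Theta V-\Gamma Z\|^2\le\epsilon d$. Here $V$ may be coupled with $Z$ in any way.

Given an $\epsilon$-solution, center $\tilde V$, which can only reduce the errors in Definition 3. Write $\tilde V_j=s_j\hat V_j$ with $s_j\ge0$ and $\hat V_j$ standardized, using a fresh random sign if $s_j=0$. Since $|1-s_j|\le\|V_j-\tilde V_j\|_{L^2}$, we have $\mathbb E\|V-\hat V\|^2\le4\epsilon d$. Moreover, $(\Theta\operatorname{diag}(s),\hat V)$ is a $4\epsilon$-fit. By (F4), it suffices to prove the positive results for fits.

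**Resampling.** Fix an $\epsilon$-fit and a set $S$ of indices. Let $(Z',V')$ be a conditionally independent copy of $(Z,V)$ given $V_{S^c}$. This is a self-coupling, and its difference $D^S$ satisfies
$$\Gamma D^S=\Theta_S(V'_S-V_S)+e^S,\qquad\mathbb E\|e^S\|^2\le4\epsilon d.\tag{1}$$
For every partition of $\{1,\dots,d\}$ into blocks $S$ and every $B\in\mathbb R^{d\times d}$,
$$\mathbb E\|Z-BV\|^2\le\frac12\sum_S\mathbb E\|D^S-B_S(V_S'-V_S)\|^2.\tag{2}$$

To see this, let $F$ be a coordinate of the centered vector $Z-BV$, and let $f=\mathbb E[F\mid V]$. The Efron–Stein inequality gives $\operatorname{Var}f\le\sum_S\mathbb E\operatorname{Var}(f\mid V_{S^c})$. Adding $\mathbb E\operatorname{Var}(F\mid V)$ to the left side and to each term on the right gives $\operatorname{Var}F\le\sum_S\mathbb E\operatorname{Var}(F\mid V_{S^c})$. Summing over coordinates gives (2).

## B Linear identification with few tasks

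Throughout this appendix, $k/d\to\alpha>\delta$. The first lemma lifts a small subspace from the task space to the latent space. It holds for all couplings simultaneously, which is needed because the learner's coupling depends on $\Gamma$.

**Lemma 1.** *There are $M\in\mathbb N$ and $\eta_0\in(0,1/2]$ with the following property. For all $\eta\in(0,\eta_0]$ and $\xi\in(0,1)$ there is $\epsilon'>0$ such that, whp, whenever a self-coupling and a subspace $W\subseteq\mathbb R^k$ satisfy*
$$\dim W\le\eta d,\qquad\mathbb E\operatorname{dist}(\Gamma D,W)^2\le\epsilon'd,$$
*there is a subspace $U\subseteq\mathbb R^d$ with*
$$\dim U\le M\eta d,\qquad\mathbb E\operatorname{dist}(D,U)^2\le\xi d .$$

*Proof.* Put $\gamma=(\alpha-\delta)/5$, $\delta'=\delta+\gamma$, $M=\lceil\alpha/\gamma\rceil$ and $\eta_0=\min(\gamma,1/2)$. Let $w=\lfloor\eta d\rfloor$, $N=Mw$ and $\lambda=\xi/9$. For large $d$ we have $1\le w\le k/2$, and we may assume $\dim W=w$. By the definition of $\delta$, we can fix $r\le\lambda$ with
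$$H(r)<\delta'\log(1/r),\qquad(99\Lambda/\lambda)^{2\alpha}r^\gamma\le e^{-2}.$$
Set $\epsilon'=\lambda r^2/4$.

*Step 1: a codebook and a net.* Let
$$\mathcal C=\{c\in r\mathbb Z^d:\ \|c\|\le3\sqrt d,\ \Pr([Z]_r=c)\ge r^{\delta'd}\}.$$
Then $|\mathcal C|\le r^{-\delta'd}$. The law of large numbers gives $\Pr([Z]_r\in\mathcal C)\to1$.

Take a maximal $r$-separated set, in operator norm, of $k\times w$ matrices with orthonormal columns. By volume comparison it has at most $(3/r)^{kw}$ elements. Let $\mathcal W$ be the set of their ranges. The orthogonal projection onto any $w$-dimensional subspace is within $2r$ of the projection onto some member of $\mathcal W$.

*Step 2: bad tuples are rare.* Call $(c_1,\dots,c_N)\in\mathcal C^N$ *bad* if there are $c_1',\dots,c_N'\in\mathcal C$ and $W'\in\mathcal W$ such that the vectors $x_n=c_n'-c_n$ satisfy, for every $n$,
$$\operatorname{dist}\big(x_n,\operatorname{span}(x_1,\dots,x_{n-1})\big)\ge\lambda\sqrt d,\qquad\operatorname{dist}(\Gamma x_n,W')\le14\Lambda r\sqrt d.\tag{3}$$

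Fix $W'$ and vectors satisfying the first condition. Given $\Gamma x_1,\dots,\Gamma x_{n-1}$, the projection of $\Gamma x_n$ onto $W'^\perp$ is Gaussian with covariance $vI$, where $v\ge\lambda^2d/k$. By (F1), the second condition has conditional probability at most $(33\Lambda r/\lambda)^{k-w}$.

A union bound shows that a fixed tuple is bad with probability at most
$$r^{-\delta'dN}(3/r)^{kw}(33\Lambda r/\lambda)^{(k-w)N}\le\Big[(99\Lambda/\lambda)^k\,r^{\,k-w-k/M-\delta'd}\Big]^N\le e^{-2dN}.$$
The last step uses $k\le2\alpha d$ and $k-w-k/M-\delta'd\ge\gamma d$, both valid for large $d$.

By Fubini's theorem and Markov's inequality, whp $\Gamma$ has the following property: the rounding of $N$ independent copies of $Z$ is a bad tuple with probability at most $e^{-dN}$. Fix such a $\Gamma$ with $\|\Gamma\|\le\Lambda$. No coupling has been chosen so far.

*Step 3: a coupling with no small subspace produces too many bad tuples.* Take a coupling and $W$ as in the statement. Let $W'\in\mathcal W$ approximate $W$. Suppose that
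$$\Pr\big(\operatorname{dist}(D,U)>2\lambda\sqrt d\big)>\lambda\quad\text{for every subspace $U$ with }\dim U<N.\tag{4}$$

With probability at least $1-\lambda/4-o(1)$, both $[Z]_r$ and $[Z']_r$ lie in $\mathcal C$ and $\operatorname{dist}(\Gamma D,W)\le r\sqrt d$. On this event $x=[Z']_r-[Z]_r$ satisfies $\|x-D\|\le r\sqrt d$ and $\|x\|\le6\sqrt d$. Therefore
$$\operatorname{dist}(\Gamma x,W')\le(1+\Lambda+12\Lambda)r\sqrt d\le14\Lambda r\sqrt d .$$

Draw $N$ independent pairs from the coupling. At step $n$, apply (4) to the span of the previous rounded differences. Given the past, with probability at least $\lambda/2$ both roundings lie in $\mathcal C$ and both conditions in (3) hold.

The first members of the pairs are independent copies of $Z$. Their rounding is thus bad with probability at least $(\lambda/2)^N$, which exceeds $e^{-dN}$ for large $d$. This contradicts Step 2.

So (4) fails for some $U$. By (F2),
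$$\mathbb E\operatorname{dist}(D,U)^2\le(4\lambda^2+4\lambda+o(1))d\le\xi d.\qquad∎$$

Let $T_0$ be the set of coordinates whose law is absolutely continuous. By Rényi's theorem, $|T_0|/d\to p_0\le\delta$. The next lemma replaces a small subspace by a small set of coordinates outside $T_0$.

**Lemma 2.** *For every $\kappa>0$ there is $\tau>0$, independent of $d$, with the following property. Let $P$ be the orthogonal projection onto a subspace $U$ of dimension $u$. Suppose a self-coupling satisfies $\mathbb E\|D-PD\|^2\le\xi d$, where $\xi\le1$. Then the set $T=T_0\cup\{i:P_{ii}>\tau\}$ satisfies*
$$|T\setminus T_0|\le u/\tau,\qquad\mathbb E\|D_{T^c}\|^2\le\kappa u+3\sqrt\xi\,d .$$

*Proof.* The first bound follows from $\operatorname{tr}P=u$. The second is trivial if every $\mu_\ell$ is absolutely continuous.

Otherwise, choose $c>0$ and a compact Lebesgue-null set $K$ such that $\Pr(Z_i\in K)\ge c$ for all $i\notin T_0$. For $t>0$, let $K_t=K+[-t,t]$ and let $s$ be its Lebesgue measure. Then $s\ge2t$, and $s\to0$ as $t\to0$. Fix $t$ so that $7s/c\le\kappa/4$ and $2s/c\le1/2$. Define
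$$\phi(z)=\operatorname{Leb}\big(K_t\cap(-\infty,z]\big),\qquad\psi(x)=\min(x^2,t^2),\qquad\bar D=PD .$$
The function $\psi$ is $2t$-Lipschitz. Since $\mathbb E\|PZ\|^2=u$, we have $\mathbb E\|\bar D\|^2\le4u$.

*Step 1: a monotone test function.* The function $\phi$ is nondecreasing, takes values in $[0,s]$, and has slope one within distance $t$ of $K$. Hence
$$D_i\big(\phi(Z_i')-\phi(Z_i)\big)\ge1_K(Z_i)\,\psi(D_i).$$
The vector $\phi(Z)$, defined coordinatewise, has independent components of variance at most $s^2$. The vector $\phi(Z')$ has the same law. Therefore $\mathbb E\|P(\phi(Z')-\phi(Z))\|^2\le4s^2u$.

Splitting $D=\bar D+(D-\bar D)$ and using Cauchy–Schwarz gives
$$\mathbb E\langle D,\phi(Z')-\phi(Z)\rangle\le4su+s\sqrt\xi\,d .$$
Replacing $\psi(D_i)$ by $\psi(\bar D_i)$ costs at most $2t\sqrt\xi\,d$ in total. Thus
$$\sum_i\mathbb E\big[1_K(Z_i)\psi(\bar D_i)\big]\le4su+2s\sqrt\xi\,d.\tag{5}$$

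*Step 2: removing the indicators.* Put $y_i=\Pr(Z_i\in K)-1_K(Z_i)$, and let $\sigma_i$ be independent uniform signs. We claim that
$$\mathbb E\sup_{x\in U}\Big\{\sum_iy_i\psi(x_i)-t\|x\|^2\Big\}\le\mathbb E\sup_{x\in U}\big\{2t\langle\sigma,x\rangle-t\|x\|^2\big\}=tu.\tag{6}$$

The supremum is convex in $y$, and the $y_i$ are independent, centered and in $[-1,1]$. So replacing $y$ by $\sigma$ can only increase the expectation. Next, for any function $F$,
$$\sup_x\{F(x)+\psi(x_i)\}+\sup_{x'}\{F(x')-\psi(x_i')\}\le\sup_{x,x'}\{F(x)+F(x')+2t|x_i-x_i'|\}.$$
The absolute value can be dropped by symmetry. This lets us replace $\psi(x_i)$ by $2tx_i$, one coordinate at a time. The resulting supremum equals $t\|P\sigma\|^2$, which proves (6).

Evaluating (6) at $x=\bar D$ gives $\sum_i\mathbb E[y_i\psi(\bar D_i)]\le5tu\le3su$. Adding (5), we get
$$\sum_{i\notin T_0}\mathbb E\psi(\bar D_i)\le\frac{7su+2s\sqrt\xi\,d}{c}\le\frac{\kappa u}4+\frac{\sqrt\xi\,d}2.\tag{7}$$

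*Step 3: removing the truncation.* The variables $\langle a,Z\rangle^2$, over all $d$ and all unit vectors $a$, are uniformly integrable. Indeed, split each $Z_i$ into a bounded centered part and a centered remainder of small variance. The first weighted sum has bounded fourth moment, and the second has small variance.

Now $\bar D_i=\sqrt{P_{ii}}\,(\langle a,Z'\rangle-\langle a,Z\rangle)$ for a unit vector $a$. We can therefore choose $\tau$ so that
$$\mathbb E\big[\bar D_i^2\,1_{|\bar D_i|>t}\big]\le\kappa P_{ii}/4\quad\text{whenever }P_{ii}\le\tau .$$
Together with (7), this gives $\mathbb E\|\bar D_{T^c}\|^2\le(\kappa u+\sqrt\xi\,d)/2$. Finally, $\mathbb E\|D_{T^c}\|^2\le2\mathbb E\|\bar D_{T^c}\|^2+2\xi d$. ∎

**Proposition 1.** *For every $\zeta'\in(0,1)$ there is $\epsilon>0$ such that, whp, every $\epsilon$-fit admits a matrix $B$ with $\mathbb E\|Z-BV\|^2\le\zeta'd$.*

*Proof.* Let $b=(1-\sqrt{p_0/\alpha})/3>0$. For a small enough constant $\beta>0$, whp
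$$\sigma_{\min}(\Gamma_T)\ge b\quad\text{for all }T\supseteq T_0\text{ with }|T\setminus T_0|\le\beta d.\tag{8}$$
Indeed, by (F3) each such set fails with probability at most $e^{-kb^2/2}$. For small $\beta$ and large $d$ there are at most $e^{kb^2/4}$ such sets.

Put $C_0=2(1+\Lambda/b)^2$. Choose the remaining constants in this order:

1. $\kappa=\zeta'/(2C_0M)$, and then $\tau$ from Lemma 2.
2. $\eta=\min(\eta_0,\beta\tau/M)$.
3. $\xi$ with $3\sqrt\xi\le\eta\zeta'/(4C_0)$, and then $\epsilon'$ from Lemma 1.
4. $\epsilon$ with $4\epsilon\le\min(\epsilon',\eta\zeta'/(4C_0))$.

For large $d$, partition the learned components into at most $2/\eta$ blocks of size at most $\eta d$. Fix a block $S$. By (1), Lemma 1 applies with $W$ equal to the range of $\Theta_S$. Lemma 2 then gives a set $T$ covered by (8), with
$$\mathbb E\|D^S_{T^c}\|^2\le(\kappa M\eta+3\sqrt\xi)d .$$

Let $L$ be the pseudoinverse of $\Gamma_T$, padded with zero rows. Then $\|L\|\le1/b$, and $L\Gamma$ fixes every vector supported on $T$. Set $B_S=L\Theta_S$. By (1),
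$$D^S-B_S(V_S'-V_S)=(I-L\Gamma)D^S_{T^c}-Le^S .$$
The expected squared norm of the right side is at most $C_0(\kappa M\eta+3\sqrt\xi+4\epsilon)d\le\eta\zeta'd$. Summing over the blocks in (2) proves the claim. ∎

## C Proof of Theorem 1: the case $\alpha>\delta$

Theorem 1 follows from the reduction in Appendix A, Proposition 1 and the lemma below.

We use the Darmois–Skitovich theorem (Kagan et al., 1973) in this form. Let $A_1,A_2$ be independent. If $a_1A_1+a_2A_2$ is independent of $b_1A_1+b_2A_2$ and $a_1b_1\ne0$, then $A_1$ is Gaussian or constant.

**Lemma 3.** *For every $\zeta>0$ there is $\zeta'>0$, independent of $d$, with the following property. If $V\in\mathbb R^d$ has independent standardized components and $\mathbb E\|Z-BV\|^2\le\zeta'd$ for some $B$, then $\mathrm{MCC}(Z,V)\ge1-\zeta$.*

*Proof.* Let $\Sigma=\mathbb E[ZV^{\mathsf T}]$ and put
$$a_i=1-\sum_j\Sigma_{ij}^2,\qquad b_j=1-\sum_i\Sigma_{ij}^2 .$$
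These are the mean square errors of the linear regressions of $Z_i$ on $V$ and of $V_j$ on $Z$. Hence they are nonnegative, and $\sum_jb_j=\sum_ia_i\le\zeta'd$.

*Step 1: intermediate correlations are excluded.* We claim that for every $\theta\in(0,1/4)$ there is $\nu>0$ such that
$$a_i,b_j\le\nu\ \Longrightarrow\ |\Sigma_{ij}|\notin[\theta,1-\theta].\tag{9}$$

Otherwise there is a sequence of examples with $a_i,b_j\to0$ and $\Sigma_{ij}\to c$, where $0<|c|<1$. We may assume $Z_i$ has a fixed law $\mu_\ell$ along the sequence. The variable $A=\sum_{l\ne i}\Sigma_{lj}Z_l$ is independent of $Z_i$, and $A'=\sum_{l\ne j}\Sigma_{il}V_l$ is independent of $V_j$.

All four variables have second moment at most one, so a subsequence converges jointly in law. Both independence relations persist in the limit, where
$$V_j=cZ_i+A,\qquad A'=(1-c^2)Z_i-cA .$$
The Darmois–Skitovich theorem makes $\mu_\ell$ Gaussian, which is a contradiction.

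*Step 2: classifying columns.* Call an entry *large* if $|\Sigma_{ij}|>1-\theta$. Each row and each column contains at most one large entry. Call it *matched* if it contains one. Call column $j$ *diffuse* if $b_j\le\nu$ and $\max_i|\Sigma_{ij}|<\theta$. Call all remaining columns *exceptional*.

By (9), an exceptional column either has $b_j>\nu$, or has an entry of size at least $\theta$ in a row with $a_i>\nu$. Each row has at most $\theta^{-2}$ entries of that size. So there are at most $(1+\theta^{-2})\zeta'd/\nu$ exceptional columns.

*Step 3: few rows are unmatched.* Let $W_2$ denote Wasserstein distance, and let $\Delta=\min_\ell W_2(\mu_\ell,\mathcal N(0,1))>0$. Lindeberg's theorem, with convergence of second moments, shows that
$$W_2\big(\langle a,Z\rangle,\mathcal N(0,\|a\|^2)\big)\to0\quad\text{as }\|a\|_\infty\to0,$$
uniformly over $d$ and $\|a\|\le1$. So if $\theta$ and $\nu$ are small enough, every diffuse $V_j$ is within $\Delta/2$ of $\mathcal N(0,1)$.

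Couple the diffuse $V_j$ optimally and independently with standard Gaussians. Put $\rho_i=1-\sum_{j\text{ diffuse}}\Sigma_{ij}^2$. The sum $\sum_{j\text{ diffuse}}\Sigma_{ij}V_j$ is at $L^2$ distance $\sqrt{\rho_i}$ from $Z_i$. It is also within $\Delta/2$ of $\mathcal N(0,1-\rho_i)$. Thus $\Delta\le2\sqrt{\rho_i}+\Delta/2$, so $\rho_i\ge\Delta^2/16$ for every row.

A matched column has squared mass at most $2\theta$ outside its large entry. Summing $\rho_i$ over the unmatched rows therefore gives
$$\frac{\Delta^2}{16}\,\#\{\text{unmatched rows}\}\le\Big(\zeta'+\frac{(1+\theta^{-2})\zeta'}\nu+2\theta\Big)d .$$
MCC is at least $1-\theta$ times the fraction of matched rows. Choosing $\theta$, then $\nu$, then $\zeta'$ small enough completes the proof. ∎

## D Proof of Theorem 2: the case $\alpha<\delta$

If $Z$ and $Z'$ are conditionally independent and identically distributed given some variable, then $\mathbb E[ZZ'^{\mathsf T}]$ is positive semidefinite. By (F4),
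$$\mathrm{MCC}(Z,Z')=1-\frac{\mathbb E\|Z-Z'\|^2}{2d}.\tag{10}$$
The maps below are constructed modulo null sets. They become Borel bijections when set to the identity outside an invariant Borel set of full measure.

**Part (a).** Fix $\delta'\in(\alpha,\delta)$. Choose a power of two $\rho<1$ such that
$$\rho^{(\delta'-\alpha)/2}\le1/500,\qquad H(r)>\delta'\log(1/r)\ \text{ for all }r\le\rho .$$
Let $\sigma<\rho$ be any power of two. The choice of $\rho$ does not depend on $\sigma$. We may assume $k\le d$.

*Step 1: small balls have small mass.* Let $A$ be the set of $z$ such that $\Pr([Z]_r=[z]_r)\le r^{\delta'd}$ for every power of two $r\in[\sigma,\rho]$. The law of large numbers gives $\Pr(Z\in A)\to1$.

The grid cubes of side $r$ that meet a ball of radius $r\sqrt d$ lie in the concentric ball of twice the radius. By (F1) there are at most $9^d$ of them. Hence, for these $r$ and every $z$,
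$$\Pr\big(Z\in A,\ \|Z-z\|\le r\sqrt d\big)\le9^dr^{\delta'd}.\tag{11}$$

*Step 2: the posterior is spread out.* Let $\tilde Y=\Gamma Z+G$, where $G\sim\mathcal N(0,\sigma^2(d/k)I)$ is independent noise with density $\varphi$. Let $f_\Gamma$ be the density of $\tilde Y$ given $\Gamma$. Let $Z'$ be a fresh draw from the posterior of $Z$ given $(\Gamma,\tilde Y)$. In this step, probabilities also average over $\Gamma$.

Given $(Z,\Gamma,\tilde Y)$, the event $\{Z'\in A,\ \|Z'-Z\|\le\rho\sqrt d\}$ has probability $J/f_\Gamma(\tilde Y)$, where
$$J=\int_{A\cap\{\|z-Z\|\le\rho\sqrt d\}}\varphi(\tilde Y-\Gamma z)\,P_Z(dz).$$
For fixed $z$, a Gaussian convolution gives
$$\mathbb E[\varphi(\tilde Y-\Gamma z)\mid Z]=\Big(\frac{2\pi(2\sigma^2d+\|Z-z\|^2)}k\Big)^{-k/2}.$$
This is at most $r^{-k}$ on the shell $r/2<\|Z-z\|/\sqrt d\le r$. It is at most $\sigma^{-k}$ on the innermost ball, of radius $\sigma\sqrt d$. Summing with (11) gives $\mathbb EJ\le2\cdot9^d\rho^{\delta'd-k}$ for large $d$.

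With probability tending to one, $\tilde Y$ lies in the ball of radius $3\sqrt d$. By (F1) this ball has volume at most $13^d$, so $\Pr(f_\Gamma(\tilde Y)\le26^{-d})\to0$. Therefore
$$\Pr\big(\|Z-Z'\|\le\rho\sqrt d\big)\le2\cdot234^d\rho^{\delta'd-k}+o(1)\to0 .$$

Now fix $\Gamma$. By Markov's inequality, whp $\mathbb E\|Z-Z'\|^2\ge\rho^2d/2$, so (10) gives $\mathrm{MCC}(Z,Z')\le1-\rho^2/4$. Since $(Z',\tilde Y)$ has the same law as $(Z,\tilde Y)$, we also have $\mathbb E\|\Gamma(Z-Z')\|^2\le4\sigma^2d$.

*Step 3: replacing the coupling by a bijection.* Since $\delta>0$, some $\mu_\ell$ is not purely atomic. The atoms of $P_Z$ thus have total mass $o(1)$. Set $Z''=Z$ if $Z$ or $Z'$ is an atom, and $Z''=Z'$ otherwise. Then $(Z,Z'')$ is an exchangeable self-coupling, and $\mathbb E\|Z''-Z'\|^2=o(d)$ by (F2).

Let $Q_a$ be the grid cubes of side $\sigma$ with the atoms removed. Split each $Q_a$ into Borel pieces $Q_{ab}$ of mass $\Pr(Z\in Q_a,Z''\in Q_b)$. These masses are symmetric in $a$ and $b$. Nonatomic standard measure spaces of equal mass are isomorphic. So there is a measure-preserving bijection $h$ that maps each $Q_{ab}$ onto $Q_{ba}$ and fixes the atoms.

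The pairs $(Z,h(Z))$ and $(Z,Z'')$ can be coupled to differ by at most $\sigma$ in every coordinate. Hence, whp,
$$\mathrm{MCC}(Z,h(Z))\le1-\rho^2/4+2\sigma+o(1),$$
$$\mathbb E\|\Gamma(h(Z)-Z)\|^2\le(2\sigma+2\Lambda\sigma+o(1))^2d .$$
Take $\zeta=\rho^2/8$ and let $\sigma$ be small enough in terms of $\epsilon$ and $\rho$.

**Part (b).** Constants in this part do not depend on $d$ or $\Gamma$. By Rényi's theorem, there are $\gamma>0$ and bounded Borel sets $E_\ell$, possibly empty, with two properties: $\mu_\ell$ restricted to $E_\ell$ has a bounded density, and $\sum_\ell p_\ell\mu_\ell(E_\ell)\ge\alpha+2\gamma$.

Let $S$ be the set of coordinates that fall in their respective $E_\ell$. The event $F=\{|S|\ge k+\gamma d\}$ has probability tending to one. On $F$, let $Q_S$ be the orthogonal projection onto a $k$-dimensional subspace of $\mathbb R^S$ containing the rows of $\Gamma_S$. Define $O=(S,Z_{S^c},Q_SZ_S)$ on $F$, and $O=Z$ elsewhere. Then $\Gamma Z$ is a function of $O$.

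Condition on a value of $(S,Z_{S^c})$ in $F$. The vector $Z_S$ has density at most $e^{Cd}$ and norm at most $C\sqrt d$. Its differential entropy is therefore at least $-Cd$. By (F1), the entropy of $Q_SZ_S$ is at most $C'd$.

The remaining $n=|S|-k\ge\gamma d$ orthogonal coordinates thus have conditional entropy at least $-(C+C')d$. Gaussians maximize entropy for a given variance, so the expected total conditional variance of these coordinates is at least
$$\frac n{2\pi e}\,e^{-2(C+C')d/n}\ge cd .$$
By (10), a conditionally independent copy $Z'$ of $Z$ given $O$ has $\mathrm{MCC}(Z,Z')\le1-c/2$ for large $d$.

On $F$, the conditional laws of $Z$ given $O$ are nonatomic. Rokhlin's (1949) theorem on independent complements then represents $Z$ on $F$, bijectively modulo null sets, as $f(O,U)$. Here $U$ is uniform on $[0,1]$ and independent of $O$.

Let $\mathsf T$ be an invertible, measure-preserving, mixing transformation of $[0,1]$. Put $h_m(Z)=f(O,\mathsf T^mU)$ on $F$, and $h_m(Z)=Z$ elsewhere. Each $h_m$ preserves $P_Z$ and $O$, and hence preserves $\Gamma Z$. Mixing and dominated convergence give
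$$\mathbb E[Z\,h_m(Z)^{\mathsf T}]\to\mathbb E[ZZ'^{\mathsf T}]\quad\text{as }m\to\infty .$$
So $\mathrm{MCC}(Z,h_m(Z))\le1-c/4$ for large $m$. ∎

## E Proof of Theorem 3: finitely supported latents

**Parts (a) and (b).** All differences of latent vectors lie in $\mathcal D=\mathcal A^d$, where $\mathcal A$ is a fixed finite set of size $a$. Write $\|x\wedge y\|$ for the area of the parallelogram spanned by $x$ and $y$.

Entries and $2\times2$ minors of vectors in $\mathcal D$ take finitely many values. So there is $c_0\in(0,1]$ with $\|x\|\ge c_0$ for nonzero $x\in\mathcal D$, and $\|x\wedge y\|\ge c_0$ for linearly independent $x,y\in\mathcal D$.

For such vectors, Gram–Schmidt gives
$$\|\Gamma x\|=\|x\|\,\chi_k/\sqrt k,\qquad\|\Gamma x\wedge\Gamma y\|=\|x\wedge y\|\,\chi_k\chi_{k-1}/k,$$
where $\chi_n$ is a chi variable with $n$ degrees of freedom. Put $s=\frac13(2a^2)^{-2d/k}$ and $t=c_0s$. Since $k\ge2$, (F1) gives
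$$\Pr(\chi_n\le s\sqrt k)\le(3s)^{k/2}=(2a^2)^{-d}\quad\text{for }n\in\{k-1,k\}.$$
By a union bound and (F3), with probability at least $1-3\cdot2^{-d}$, all such $x,y$ satisfy
$$\|\Gamma x\|\ge t,\qquad\|\Gamma x\wedge\Gamma y\|\ge t^2,\qquad\|\Gamma x\|\le C_1d.\tag{12}$$

Take an $\epsilon$-fit and resample the single component $j$. Put $\lambda=t^2/(4C_1d)$. If $\Gamma x$ and $\Gamma y$ both lie within $\lambda$ of $\mathbb R\Theta_j$, then $\|\Gamma x\wedge\Gamma y\|\le2\lambda C_1d<t^2$. Hence all $x\in\mathcal D$ with this property lie on one line $\mathbb Rx_j$, where $0\ne x_j\in\mathcal D$. By (1) and Markov's inequality,
$$\Pr(D\notin\mathbb Rx_j)\le4\epsilon d/\lambda^2 .$$

Let $L=x_j(\Gamma x_j)^{\mathsf T}/\|\Gamma x_j\|^2$ and $B_j=L\Theta_j$. Then $\|L\|=O(\sqrt d/t)$, and
$$D-B_j(V_j'-V_j)=(I-L\Gamma)D-Le^{\{j\}} .$$
The first term vanishes when $D\in\mathbb Rx_j$, and it always has norm $O(d^{3/2}/t)$. So the expected squared norm of the right side is $O(\epsilon d^6/t^6)$. By (2),
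$$\mathbb E\|Z-BV\|^2\le C_2\,\epsilon\,(d/t)^6\,d .$$
Lemma 3 now gives (b).

For almost every $\Gamma$, (12) holds with some $t\in(0,1]$ and some finite $C_1$. Taking $\epsilon=0$ gives $Z=BV$. Lemma 3 then gives $\mathrm{MCC}=1$, which is (a).

**Part (c).** Let $s^2=\epsilon d/k$ and $J=\lfloor\Gamma Z/s\rfloor\in\mathbb Z^k$. Let $U$ be independent and uniform on $[0,1]^k$. The differential entropy of $J+U$ equals the Shannon entropy of $J$, and $\mathbb E\|J+U\|^2\le6k/\epsilon$. The Gaussian entropy bound gives
$$I(Z;J)\le\frac k2\log\frac{103}\epsilon .$$

Let $\bar\Sigma$ be the covariance matrix of $\mathbb E[Z\mid J]$. Pinsker's inequality and independence of the $Z_i$ give
$$\operatorname{tr}\bar\Sigma\le2\sum_iI(Z_i;J)\le2I(Z;J)\le k\log\frac{103}\epsilon .$$

Let $h$ permute each level set of $J$ in $\{-1,1\}^d$ uniformly at random, independently across level sets. Every such $h$ preserves the law of $Z$ and satisfies $\|\Gamma(h(Z)-Z)\|^2\le\epsilon d$. It therefore defines an $\epsilon$-solution.

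The matrix $\Sigma^h=2^{-d}\sum_zz\,h(z)^{\mathsf T}$ has mean $\bar\Sigma$. A level set of size $n\ge2$ contributes variance at most $4^{-d}n^2/(n-1)\le2n\,4^{-d}$ to each entry. So each entry has variance at most $2^{1-d}$, and some $h$ satisfies
$$\sum_{i,j}|\Sigma^h_{ij}-\bar\Sigma_{ij}|\le d^2\,2^{(1-d)/2}.$$
Applying (F4) to $\bar\Sigma$ gives the stated bound. ∎
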